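# A Short Proof of the Campi–Weyer Finite Sample Bound for System Identification Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short, self-contained proof of the finite sample bound of Campi and Weyer for the quadratic prediction error method. The setting is theirs: a stable linear system with a bounded deterministic input and independent Gaussian noise, and a class of uniformly stable and inversely stable models with bounded orders and numerators, which need not contain the system. The deviation of the empirical cost from its mean is dominated by two weighted averages of sample correlations, and Jensen's inequality controls each average in one step. No union bound over lags and no estimate of individual impulse response coefficients is needed, and the constants improve. Their main theorem follows as stated, and their uniform deviation theorem follows once a misprint in its statement is corrected.**

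***Index Terms*—Finite sample, Jensen's inequality, prediction error methods, system identification.**

## I. Introduction

A prediction error method selects the parameter $\hat\theta_N$ that minimizes the average $V_N(\theta)$ of $N$ squared prediction errors. The ideal choice is the minimizer $\overline\theta_N$ of the expected cost $\overline V_N(\theta)$. For stable linear systems with Gaussian noise and uniformly stable linear model classes, Campi and Weyer [1, Th. 4.2] gave an explicit probabilistic bound on

$$\overline V_N(\hat\theta_N)-\overline V_N(\overline\theta_N)$$

that is valid for every $N$. They deduced it from a bound on $\sup_\theta|V_N(\theta)-\overline V_N(\theta)|$ [1, Th. 4.1].

We prove both results by a shorter route, under the same assumptions and with smaller constants. The proof in [1] keeps every sample correlation of the signals below a threshold of its own. Here only two weighted averages of the correlations are kept small. Such an average obeys the same exponential bound as a single correlation, whatever the weights are. Only the total weight has to be estimated, and this is done by multiplying norms of first-order filters.

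One formula in [1] is printed differently from the way it is derived there, and [1, Th. 4.1] can fail with the printed version. We work with the derived version. Appendix B shows that [1, Th. 4.2] holds with the printed one as well.

Section I-A shows the idea on a first-order model, and Section I-B reviews earlier work. Sections II and III fix the assumptions and the criterion, and Section IV states the results. The proof of the uniform bound is in Appendix A and uses no outside concentration theorem.

### A. A Motivating Example

Let $y(t)=e(t)$ be Gaussian white noise, and fit the model $y(t)=w(t)-\theta w(t-1)$ with $|\theta|\le\eta<1$. The prediction error is $\sum_{k\ge0}\theta^ke(t-k)$. If $X_{kl}$ denotes the centered sample mean of $e(t-k)e(t-l)$, then

$$\sup_{|\theta|\le\eta}|V_N(\theta)-\overline V_N(\theta)|\le\frac1{(1-\eta)^2}\sum_{k,l\ge0}w_{kl}|X_{kl}|,\qquad w_{kl}=(1-\eta)^2\eta^{k+l}.$$

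The method of [1] now asks that $|X_{kl}|\le(k+l+1)\epsilon_0$ for all $k$ and $l$. The thresholds grow so that the failure probabilities can be summed. One must then also sum the thresholds against the weights, which for a general model calls for a bound on every impulse response coefficient.

However, the $w_{kl}$ add up to one. By convexity, for every $\tau>0$,

$$E\exp\Big(\tau\sum_{k,l}w_{kl}|X_{kl}|\Big)\le\sup_{k,l}E\exp(\tau|X_{kl}|).$$

The supremum over the model class is thus controlled by the exponential moment of one correlation. Neither the dependence among the $X_{kl}$ nor the shape of the weights plays any role. The same is true for a general model class.

### B. Placing the Proof Within the Existing Literature

The closest work is [1], from which we keep the expansion of the cost in sample correlations and the passage from the uniform bound to the bound on model quality. Three parts of that proof are replaced.

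1. The union bound with growing thresholds, and the series it generates [1, Lemma A.2], give way to Jensen's inequality.
2. The coefficient estimates [1, App. C] give way to the inequality $\|FG\|\le\|F\|\|G\|$.
3. Bernstein's inequality, its moment conditions, and the splitting of the time axis into sets of independent terms [1, App. B] give way to one Gaussian integral.

The tools are classical. The use of convexity for averages of dependent variables is due to Hoeffding [3, Sec. 5]. The Gaussian computation is the standard one for weighted chi-square sums; see Laurent and Massart [4, Lemma 1]. The norm is that of the Wiener algebra, applied to a coefficientwise envelope. Such envelopes define Ljung's uniformly stable families of filters [5] and also appear in [1] and [7]. What is contributed here is the combination of these tools in the proof of this theorem.

Other finite sample results concern different settings. Uniform bounds from learning theory under mixing conditions are given in [6] and [10]–[12]. The PAC-Bayesian bounds of [7] allow sub-Gaussian noise and stationary stochastic inputs. They rest on truncation and a concentration inequality for weakly dependent processes, and they carry logarithmic factors in $N$ when the noise is unbounded. Nonlinear systems with bounded signals are treated in [8]. The faster rate $1/N$ is obtained in [9] when the system belongs to the model class and is identifiable. Maximal inequalities for quadratic functionals of time series are derived from metric entropy in [2]. We know of no proof other than the original one that gives the bound of [1] under its own hypotheses.

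## II. The Identification Setting

### A. The Data Generation Mechanism

With $q^{-1}$ the unit delay, the output is

$$y(t)=G_0u(t)+H_0e(t),\qquad G_0=B_0/A_0,\quad H_0=C_0/D_0.\tag{1}$$

The variables $e(t)$, $t\ge1$, are independent and Gaussian, with mean zero and variance $\sigma^2>0$. The input is deterministic, and $|u(t)|\le U$ for some $U>0$. As in [1], the system starts at rest, so all signals vanish for $t\le0$.

### B. Model Class

The models, driven by a white noise $w$, are

$$y(t)=G(\theta)u(t)+H(\theta)w(t),\qquad G(\theta)=\frac{B(\theta)}{A(\theta)},\quad H(\theta)=\frac{C(\theta)}{D(\theta)},\quad\theta\in\Theta.\tag{2}$$

The system (1) need not be among them.

We write the assumptions of [1] on orders and zeros in factored form. There are constants $n\ge1$ (called $\tilde n$ in [1]), $0<\eta<1$, $\mu\ge0$, and $B\ge0$ with the following properties. Each of $A_0$, $C_0$, $D_0$, $A(\theta)$, $C(\theta)$, and $D(\theta)$ is a real polynomial of the form

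$$\prod_{i=1}^n(1-z_iq^{-1}),\qquad|z_i|\le\eta.\tag{3}$$

Each of $B_0$ and $B(\theta)$ is a real polynomial of the form

$$b\,q^{-d}\prod_{i=1}^{n-1}(1-z_iq^{-1}),\qquad d\ge1,\quad|b|\le B,\quad|z_i|\le\mu.\tag{4}$$

The $z_i$ may be complex, and lower orders are included by setting some of them to zero. The constant $B$ bounds the leading coefficients in modulus, which is how it is used in [1, App. C].

## III. The Identification Criterion

The prediction error of model $\theta$ is $H^{-1}(\theta)(y(t)-G(\theta)u(t))$. By (1), it equals

$$\epsilon(t,\theta)=S(\theta)e(t)+R(\theta)u(t),\tag{5}$$

where

$$S(\theta)=H^{-1}(\theta)H_0,\qquad R(\theta)=H^{-1}(\theta)(G_0-G(\theta)).$$

The empirical and expected costs are

$$V_N(\theta)=\frac1N\sum_{t=1}^N\epsilon^2(t,\theta),\qquad\overline V_N(\theta)=\frac1N\sum_{t=1}^NE\epsilon^2(t,\theta).$$

We let $\hat\theta_N$ and $\overline\theta_N$ be minimizers over $\Theta$ of $V_N$ and $\overline V_N$, respectively. As in [1], they are assumed to exist whenever they are mentioned.

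## IV. A Bound on the Model Quality

The system and the model class enter the bounds through two numbers,

$$K=\left(\frac{1+\eta}{1-\eta}\right)^{2n},\qquad L=\frac{2B(1+\mu)^{n-1}(1+\eta)^n}{(1-\eta)^{2n}}.$$

***Theorem 4.1:*** Let the system and the model class be as in Section II, and let $N\ge1$. For $\epsilon_0>0$ and $\nu_0>0$, put

$$\alpha=\frac{N\epsilon_0^2}{4\sigma^2(\sigma^2+\epsilon_0)},\qquad\beta=\frac{N\nu_0^2}{2U^2\sigma^2},$$

$$\epsilon^*=K^2\epsilon_0+2KL\nu_0,\qquad\delta^*=2e^{-\alpha}+2e^{-\beta}.$$

Then, with probability at least $1-\delta^*$,

$$\sup_{\theta\in\Theta}|V_N(\theta)-\overline V_N(\theta)|\le\epsilon^*.\tag{6}$$

*Proof:* See Appendix A. □

***Theorem 4.2:*** Under the assumptions of Theorem 4.1, $\overline V_N(\hat\theta_N)-\overline V_N(\overline\theta_N)\le2\epsilon^*$ with probability at least $1-\delta^*$.

*Proof:* When (6) holds,

$$\overline V_N(\hat\theta_N)-\epsilon^*\le V_N(\hat\theta_N)\le V_N(\overline\theta_N)\le\overline V_N(\overline\theta_N)+\epsilon^*.\qquad\square$$

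The two theorems of [1] follow by comparing constants.

***Corollary 4.3 (Campi and Weyer [1, Ths. 4.1 and 4.2]):*** Under the assumptions of Theorem 4.1, let $\epsilon=\epsilon_1+\epsilon_2$ and $\delta=\delta_1+\delta_2$, where

$$\epsilon_1=2^{4n}\epsilon_0\frac{4n\eta+(1-\eta)}{(1-\eta)^{4n+1}},\qquad\epsilon_2=2^{3n+2}\nu_0B\Big(1+\frac\mu\eta\Big)^{n-1}\frac{(4n-1)\eta+2(1-\eta)}{(1-\eta)^{4n+1}},$$

$$\delta_1=\frac{4e^{-\gamma_1}}{(1-e^{-\gamma_1})^2},\qquad\gamma_1=\frac{N\epsilon_0^2}{4\sigma^2(4\sigma^2+\epsilon_0)},\tag{7}$$

$$\delta_2=\frac{2e^{-\gamma_2}}{(1-e^{-\gamma_2})^2},\qquad\gamma_2=\frac{N\nu_0^2}{2U\sigma(2U\sigma+\nu_0)}.$$

Then

$$\Pr\Big\{\sup_{\theta\in\Theta}|V_N(\theta)-\overline V_N(\theta)|\ge\epsilon\Big\}\le\delta,$$

and $\overline V_N(\hat\theta_N)-\overline V_N(\overline\theta_N)\le2\epsilon$ with probability at least $1-\delta$.

*Proof:* Since $1+\eta<2$ and $\mu\le\mu/\eta$,

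$$K^2\epsilon_0<\frac{2^{4n}\epsilon_0}{(1-\eta)^{4n}}\le\epsilon_1,\qquad4KL\nu_0\le\frac{2^{3n+3}\nu_0B(1+\mu/\eta)^{n-1}}{(1-\eta)^{4n}}\le\epsilon_2.\tag{8}$$

Hence $\epsilon^*<\epsilon$. Also $\gamma_1\le\alpha$ and $\gamma_2\le\beta/2$, so $\delta^*\le\delta$. Apply Theorems 4.1 and 4.2. □

Formula (7) is the value of $\delta_1$ obtained in the proof of [1, Lemma A.2]. The differently printed [1, eq. (15)] is treated in Appendix B.

Theorem 4.2 is easily solved for a prescribed confidence $1-p$, $0<p<1$. Put $\ell=N^{-1}\log(4/p)$, $\epsilon_0=\sigma^2(2\sqrt\ell+4\ell)$, and $\nu_0=U\sigma\sqrt{2\ell}$. Then $\alpha\ge N\ell=\beta$, so with probability at least $1-p$,

$$\overline V_N(\hat\theta_N)-\overline V_N(\overline\theta_N)\le4K^2\sigma^2(\sqrt\ell+2\ell)+4KLU\sigma\sqrt{2\ell}.$$

Compared with $\epsilon$, the accuracy $\epsilon^*$ has one power of $1/(1-\eta)$ fewer. It also stays bounded as $\eta\to0$, whereas $\epsilon_2$ diverges when $n\ge2$ and $\mu B>0$.

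## V. Conclusion and Discussion

The bound of Campi and Weyer reduces to three elementary facts. Impulse response envelopes have a submultiplicative norm, averaging does not increase a common bound on exponential moments, and a Gaussian quadratic form can be diagonalized. The rational structure of the models is used only to compute $K$ and $L$, and the Gaussian law only in Lemma A.3.

The constants are smaller than those of [1], but we do not claim that they are optimal. They still grow exponentially with the order and will usually be too conservative for choosing the length of an experiment.

## Appendix A
## Proof of the Main Theorem

Lemma A.1 bounds the total weight, Lemma A.2 handles a weighted average, and Lemma A.3 handles a single correlation.

For a family of filters $F(\theta)=\sum_{k\ge0}f_{k,\theta}q^{-k}$ with complex coefficients, define

$$f_k=\sup_{\theta\in\Theta}|f_{k,\theta}|,\qquad\|F\|=\sum_{k\ge0}f_k.$$

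Thus $\|S\|=\sum_ks_k$ and $\|R\|=\sum_kr_k$ for the filters in (5).

***Lemma A.1:*** $\|S\|\le K$ and $\|R\|\le L$.

*Proof:* The norm is subadditive. It is also submultiplicative, because the $k$th coefficient of $F(\theta)F'(\theta)$ has modulus at most $\sum_{j=0}^kf_jf'_{k-j}$. If $z=z(\theta)$ is any function with $|z|\le\rho$, then

$$\|1-zq^{-1}\|\le1+\rho,\qquad\|(1-zq^{-1})^{-1}\|\le\sum_{k\ge0}\rho^k=\frac1{1-\rho},$$

the second bound requiring $\rho<1$. Multiplying over the factors in (3) and (4) gives

$$\|H^{-1}\|,\ \|H_0\|\le\Big(\frac{1+\eta}{1-\eta}\Big)^n,\qquad\|G\|,\ \|G_0\|\le\frac{B(1+\mu)^{n-1}}{(1-\eta)^n}.$$

Now use $S=H^{-1}H_0$ and $R=H^{-1}(G_0-G)$. ∎

***Lemma A.2:*** Let $c>0$, and let $(Z_j)$ be a countable family of random variables with $Ee^{\pm2cZ_j}\le e^c$ for all $j$ and both signs. If $w_j\ge0$ are constants with finite sum $W$, then

$$\Pr\Big\{\sum_jw_j|Z_j|>W\Big\}\le2e^{-c}.$$

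*Proof:* The case $W=0$ is trivial, so we may rescale to $W=1$. By Markov's inequality, Jensen's inequality, and $e^{|x|}\le e^x+e^{-x}$, the probability is at most

$$e^{-2c}E\exp\Big(2c\sum_jw_j|Z_j|\Big)\le e^{-2c}\sum_jw_jEe^{2c|Z_j|}\le2e^{-c}.\qquad∎$$

For $k,l\ge0$, the sample correlations are

$$X_{kl}=\frac1N\sum_{t=1}^N\big(e(t-k)e(t-l)-Ee(t-k)e(t-l)\big),\qquad Y_{kl}=\frac1N\sum_{t=1}^Ne(t-k)u(t-l).$$

***Lemma A.3:*** For all $k,l\ge0$ and both signs,

$$Ee^{\pm2\alpha X_{kl}/\epsilon_0}\le e^\alpha,\qquad Ee^{\pm2\beta Y_{kl}/\nu_0}\le e^\beta.$$

*Proof:* The variable $Y_{kl}$ is a centered Gaussian of variance at most $U^2\sigma^2/N=\nu_0^2/(2\beta)$. This gives the second inequality.

For the first, divide by $\sigma$ the noise values that occur in $X_{kl}$, omit those that are identically zero, and collect the rest in a standard Gaussian vector $g$. Then

$$NX_{kl}/\sigma^2=g^TPg-Eg^TPg,$$

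where the nonzero entries of $P$ are ones in positions $(t-k,t-l)$. There are at most $N$ of them, no two in the same row or column. Therefore $P$, and hence $(P+P^T)/2$, has spectral norm at most $1$ and Frobenius norm at most $\sqrt N$. Diagonalizing $(P+P^T)/2$ gives

$$NX_{kl}/\sigma^2=\sum_im_i(\xi_i^2-1),\qquad|m_i|\le1,\quad\sum_im_i^2\le N,$$

with independent standard Gaussian $\xi_i$. For $|v|<1/2$,

$$\log Ee^{v(\xi_i^2-1)}=-v-\tfrac12\log(1-2v)=\sum_{j\ge2}\frac{(2v)^j}{2j}\le\frac{v^2}{1-2|v|}.$$

Let $\lambda=\epsilon_0/(2(\sigma^2+\epsilon_0))<1/2$, so that $2\alpha/\epsilon_0=\lambda N/\sigma^2$. Taking $v=\pm\lambda m_i$ and summing over $i$ yields

$$\log Ee^{\pm2\alpha X_{kl}/\epsilon_0}\le\frac{N\lambda^2}{1-2\lambda}=\alpha.\qquad∎$$

*Proof of Theorem 4.1:* Square (5), subtract the expectation, and average over $t$. The deterministic term cancels, leaving

$$V_N(\theta)-\overline V_N(\theta)=\sum_{k,l}s_{k,\theta}s_{l,\theta}X_{kl}+2\sum_{k,l}s_{k,\theta}r_{l,\theta}Y_{kl}.$$

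Consequently,

$$\sup_{\theta\in\Theta}|V_N(\theta)-\overline V_N(\theta)|\le\sum_{k,l}s_ks_l|X_{kl}|+2\sum_{k,l}s_kr_l|Y_{kl}|.$$

By Lemma A.3, we may apply Lemma A.2 to the variables $X_{kl}/\epsilon_0$ with $c=\alpha$, and to the variables $Y_{kl}/\nu_0$ with $c=\beta$. Outside an event of probability at most $2e^{-\alpha}+2e^{-\beta}$, the right-hand side is therefore at most

$$\|S\|^2\epsilon_0+2\|S\|\|R\|\nu_0.$$

By Lemma A.1, this is at most $\epsilon^*$. ∎

For a system at rest, the sums over $k$ and $l$ have finitely many nonzero terms. The proof is unchanged if the noise and the input extend over all $t\in\mathbb Z$ and (5) is read in steady state. The series then converge absolutely, almost surely and in mean, by Lemma A.1.

## Appendix B
## The Printed Confidence Parameter

This appendix is not needed for Section IV. In place of (7), equation (15) of [1] reads

$$\delta_1'=\frac{4e^{-\gamma'}}{(1-e^{-\gamma''})^2},\qquad\gamma'=\frac{N\epsilon_0^2}{4\sigma^2(4\sigma^2+\epsilon_0^2)},\qquad\gamma''=\frac{N\epsilon_0}{4\sigma^2(4\sigma^2+\epsilon_0)}.$$

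***Proposition B.1:*** Replace $\delta_1$ by $\delta_1'$ in Corollary 4.3.

a) The uniform bound remains true if $\epsilon_0(1-\epsilon_0)\le3\sigma^2$, but it is false in general.

b) The bound on $\overline V_N(\hat\theta_N)-\overline V_N(\overline\theta_N)$ remains true for all $\epsilon_0,\nu_0>0$.

*Proof:* a) The stated condition is equivalent to $\gamma'\le\alpha$. It therefore gives $\delta^*\le\delta_1'+\delta_2$, and the proof of Corollary 4.3 applies.

For a counterexample, take a single model with $G=G_0=q^{-1}$ and $H=H_0=1$. Let $N=n=B=\mu=1$, $\eta=1/2$, $u=0$, $U=\sigma^2$, and $\epsilon_0=\nu_0=x\sigma^2$ with $x>0$. Then $\epsilon=3840x\sigma^2$, and the probability to be bounded is

$$\Pr\{|\xi^2-1|\ge3840x\},$$

with $\xi$ standard Gaussian. It does not depend on $\sigma$, and it equals $e^{-1920x+o(x)}$ as $x\to\infty$. On the other hand, $\delta_1'+\delta_2\to4e^{-x^2/16}$ as $\sigma\to0$ with $x$ fixed. The bound thus fails for large $x$ and sufficiently small $\sigma$.

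b) If $\epsilon_0\le3\sigma^2$, the condition in a) holds and the proof of Corollary 4.3 applies. Assume $\epsilon_0>3\sigma^2$, and recall from (8) that $K^2\epsilon_0+4KL\nu_0\le\epsilon$.

If $LU^2\le4K\nu_0$, then (5) and Lemma A.1 give, for every $\theta$,

$$0\le\overline V_N(\theta)\le K^2\sigma^2+L^2U^2\le\epsilon,$$

and the claim holds surely.

Otherwise, apply Theorem 4.2 with $\epsilon_0$ replaced by $\tilde\epsilon_0=\epsilon_0+2L\nu_0/K$. The resulting accuracy is $2(K^2\epsilon_0+4KL\nu_0)\le2\epsilon$. Since $\tilde\epsilon_0\ge\max\{\sigma^2,8\nu_0^2/U^2\}$, the new value of $\alpha$ is at least $N\tilde\epsilon_0/(8\sigma^2)\ge2\beta$. The failure probability is therefore at most

$$4e^{-\beta}\le4e^{-2\gamma_2}\le2\sum_{m\ge1}me^{-m\gamma_2}=\delta_2.\qquad∎$$
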